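# A Short Proof of the Transfer Principle for Prox-Regularity

Claude

*Autonomous unpublished manuscript*

Daniilidis, Lewis, Malick and Sendov proved that, for a symmetric lower semicontinuous function $f\colon\mathbb R^n\to\mathbb R\cup\{+\infty\}$, the spectral function $f\circ\lambda$ is prox-regular at a symmetric matrix $\bar X$ exactly when $f$ is prox-regular at $\lambda(\bar X)$. We give a short proof of this theorem. Failure of prox-regularity is expressed by a sequence, and one application of Fan's inequality carries such a sequence from matrices to vectors. Apart from that inequality and the diagonalization of commuting symmetric matrices, the proof is self-contained. In particular, no subdifferential formula is assumed.

*Keywords:* Spectral function, symmetric function, prox-regularity, regular subgradient, Fan's inequality

*2020 Mathematics Subject Classification:* Primary 15A18, 49J52

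## 1. Introduction

Let $\mathbf S^n$ be the space of real symmetric matrices of order $n$, with inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$. Let $\mathbf O^n$ and $\mathbf\Sigma^n$ be the groups of orthogonal matrices and of permutation matrices. The vector $\lambda(X)\in\mathbb R^n$ lists the eigenvalues of $X\in\mathbf S^n$ from largest to smallest. A function $f\colon\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is *symmetric* when $f\circ\sigma=f$ for every $\sigma\in\mathbf\Sigma^n$, and $F=f\circ\lambda$ is then the associated *spectral function*. Many properties pass from $f$ to $F$ and back, among them convexity [6] and differentiability [9]. This note concerns prox-regularity, a property introduced by Poliquin and Rockafellar [12].

Our definitions are those of [13]. Let $\mathbf E$ be a Euclidean space and let $\varphi\colon\mathbf E\to\mathbb R\cup\{+\infty\}$ be finite at $x$. The set $\hat\partial\varphi(x)$ of *regular subgradients* consists of the vectors $v$ for which

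$$\varphi(y)\ge\varphi(x)+\langle v,y-x\rangle+o(\|y-x\|)\qquad\text{as } y\to x .$$

The set $\partial\varphi(x)$ of *subgradients* consists of the vectors $v$ for which $(x,\varphi(x),v)$ is a limit of triples $(x',\varphi(x'),v')$ with $v'\in\hat\partial\varphi(x')$. Both sets are empty where $\varphi$ is infinite. For $\rho\ge0$ and $\varphi(x)$ finite, we abbreviate

$$\Delta_\rho\varphi(x,v,y):=\varphi(y)-\varphi(x)-\langle v,y-x\rangle+\frac\rho2\|y-x\|^2 .$$

**Definition 1.1 (Prox-regularity).** A lower semicontinuous function $\varphi$ is *prox-regular at $\bar x$ for $\bar v\in\partial\varphi(\bar x)$* if, for some $\delta>0$ and $\rho\ge0$, the inequality $\Delta_\rho\varphi(x,v,y)\ge0$ holds whenever

$$\|x-\bar x\|<\delta,\quad\|y-\bar x\|<\delta,\quad\varphi(x)\le\varphi(\bar x)+\delta,\quad v\in\partial\varphi(x),\quad\|v-\bar v\|\le\delta .$$

It is *prox-regular at $\bar x$* if this is so for each $\bar v\in\partial\varphi(\bar x)$.

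The following theorem is due to Daniilidis, Lewis, Malick and Sendov [5, Theorems 1.4 and 4.2].

**Theorem 1.2 (Transfer of prox-regularity).** *Let $f\colon\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be symmetric and lower semicontinuous, and let $\bar X\in\mathbf S^n$. Prox-regularity of $F=f\circ\lambda$ at $\bar X$ is equivalent to prox-regularity of $f$ at $\lambda(\bar X)$.*

Later papers, such as [4] and [7], quote this result from [5], and we know of no other proof of the general statement. The proof in [5] has four parts:

1. Lewis's formula for $\partial F$, imported from [10].
2. A stability analysis of the permutations that relate nearby subgradients [5, Lemmas 3.4 and 3.5, Theorem 3.6].
3. An extension of the prox-regularity inequality to all permutations of $y$, through a careful choice of constants [5, Lemma 4.1].
4. An application of Fan's inequality to $V+\rho X$ and $Y$.

Drusvyatskiy and Paquette [8] shortened the proof of the formula in the first part by means of Moreau envelopes. This leaves the other three parts unchanged.

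We keep only the fourth part, which is our Lemma 2.1; the same inequality underlies [8, Theorem 4.1]. The second part disappears because we argue with bounded sequences of subgradients, whose limits never need to be identified. The third disappears because we let $\rho\to\infty$, and Fan's inequality then forces the permuted vector to be close to $\lambda(\bar X)$. Of the first part we need only the case of regular subgradients, whose harder half follows from Lemma 2.1 in a few lines.

Section 2 proves the comparison lemma and the facts on regular subgradients. Section 3 gives the sequential criterion and the proof of Theorem 1.2.

**Notation – Terminology.** From now on $f$ is symmetric and $F=f\circ\lambda$. For $U\in\mathbf O^n$ we put

$$D_Ux:=U^\top(\operatorname{Diag}x)U\qquad(x\in\mathbb R^n).$$

The map $D_U\colon\mathbb R^n\to\mathbf S^n$ is a linear isometry. Since $\lambda(D_Ux)$ is a rearrangement of $x$, we have $F\circ D_U=f$. Every $X\in\mathbf S^n$ equals $D_U\lambda(X)$ for some $U$.

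We use Fan's inequality $\langle X,Y\rangle\le\langle\lambda(X),\lambda(Y)\rangle$, see [1, Theorem 1.2.1]. As $\|\lambda(X)\|=\|X\|$, it can be restated as follows.

**Theorem 1.3 (Fan).** *For all $X,Y\in\mathbf S^n$,*

$$\|\lambda(X)-\lambda(Y)\|\le\|X-Y\|.\tag{1}$$

In particular $\lambda$ is continuous, so $F$ is lower semicontinuous whenever $f$ is.

## 2. Properties of regular subgradients

The first lemma replaces an arbitrary test matrix $Y$ by a test vector $y$ without increasing $\Delta_\rho$.

**Lemma 2.1 (Comparison).** *Let $X=D_Ux$ and $V=D_Uv$, with $f(x)$ finite, and let $\rho>0$. Put $z=x+v/\rho$ and $Z=D_Uz$, and choose $\sigma\in\mathbf\Sigma^n$ with $z=\sigma\lambda(Z)$. Then for every $Y\in\mathbf S^n$ the vector $y=\sigma\lambda(Y)$ satisfies*

$$\Delta_\rho f(x,v,y)\le\Delta_\rho F(X,V,Y)\qquad\text{and}\qquad\|y-x\|\le\|Y-X\|+\frac2\rho\|V\|.\tag{2}$$

**Proof.** By (1) we have $\|y-z\|\le\|Y-Z\|$. Moreover $f(y)=F(Y)$, $f(x)=F(X)$ and $\|v\|=\|V\|$. Completing the square gives

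$$\begin{aligned}
\Delta_\rho f(x,v,y)&=f(y)-f(x)+\frac\rho2\|y-z\|^2-\frac{\|v\|^2}{2\rho}\\
&\le F(Y)-F(X)+\frac\rho2\|Y-Z\|^2-\frac{\|V\|^2}{2\rho}=\Delta_\rho F(X,V,Y).
\end{aligned}$$

The second estimate follows from the triangle inequality, because $\|z-x\|=\|Z-X\|=\|V\|/\rho$. □

The next statement is due to Lewis [10]. Other proofs and extensions appear in [2], [3], [8] and [11]. We include a proof to keep the argument self-contained. The commutation argument in (b) is the standard one, going back at least to [10].

**Lemma 2.2 (Regular subgradients).**

*(a) If $v\in\hat\partial f(x)$, then $D_Uv\in\hat\partial F(D_Ux)$ for every $U\in\mathbf O^n$.*

*(b) If $V\in\hat\partial F(X)$, then $X=D_U\lambda(X)$ and $V=D_Uv$ for some $U\in\mathbf O^n$ and $v\in\hat\partial f(\lambda(X))$.*

**Proof.** (a) We use the notation of Lemma 2.1. Fix $\rho$ so large that $x_i>x_j$ implies $z_i>z_j$. Since $\sigma^{-1}z$ is nonincreasing, so is $\sigma^{-1}x$. Thus $x=\sigma\lambda(X)$, and (1) gives $\|y-x\|\le\|Y-X\|$.

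Let $\varepsilon>0$. As $v\in\hat\partial f(x)$, for all $Y$ close enough to $X$ we get

$$\Delta_\rho F(X,V,Y)\ge\Delta_\rho f(x,v,y)\ge-\varepsilon\|y-x\|\ge-\varepsilon\|Y-X\| .$$

Since $\rho$ is fixed, the term $\frac\rho2\|Y-X\|^2$ on the left is $o(\|Y-X\|)$. Hence $V\in\hat\partial F(X)$.

(b) The matrix $A=XV-VX$ is skew-symmetric, so $F$ is constant along the curve

$$e^{-tA}Xe^{tA}=X+t(XA-AX)+o(t).$$

Applying the definition of $\hat\partial F(X)$ along this curve, with $t\downarrow0$, yields

$$0\ge\langle V,XA-AX\rangle=\operatorname{tr}(A^\top A).$$

So $A=0$, and the commuting matrices $X$ and $V$ have a common orthonormal basis of eigenvectors. Ordering this basis suitably, we obtain $X=D_U\lambda(X)$ and $V=D_Uv$. The inequality defining $V\in\hat\partial F(X)$, restricted to the matrices $D_Uy$, says that $v\in\hat\partial f(\lambda(X))$. □

## 3. Transfer of prox-regularity

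Let $\varphi$ be finite at $\bar x$. We call $(x_k,v_k,y_k)_{k\ge1}$ a *violating sequence for $\varphi$ at $\bar x$* if $(v_k)$ is bounded and

$$x_k\to\bar x,\quad y_k\to\bar x,\quad\varphi(x_k)\to\varphi(\bar x),\quad v_k\in\hat\partial\varphi(x_k),\quad\Delta_k\varphi(x_k,v_k,y_k)<0 .$$

The next lemma is little more than the negation of Definition 1.1. A similar compactness argument for bounded sets of subgradients is used in [14, Lemma 2.1].

**Lemma 3.1 (Sequential criterion).** *Let $\varphi\colon\mathbf E\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and finite at $\bar x$. Then $\varphi$ fails to be prox-regular at $\bar x$ if and only if it has a violating sequence at $\bar x$.*

**Proof.** ($\Leftarrow$). Along a subsequence, $v_k$ converges to some $\bar v$, which lies in $\partial\varphi(\bar x)$ by definition. Whatever $\delta$ and $\rho$ are, the late terms of this subsequence meet the conditions of Definition 1.1 and satisfy

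$$\Delta_\rho\varphi(x_k,v_k,y_k)\le\Delta_k\varphi(x_k,v_k,y_k)<0 .$$

So $\varphi$ is not prox-regular at $\bar x$ for $\bar v$.

($\Rightarrow$). Suppose that prox-regularity fails for $\bar v\in\partial\varphi(\bar x)$. Taking $\delta=1/k$ and $\rho=k$, we find $x_k,y_k\to\bar x$ and $v_k\to\bar v$ with

$$v_k\in\partial\varphi(x_k),\qquad\varphi(x_k)\le\varphi(\bar x)+1/k,\qquad\Delta_k\varphi(x_k,v_k,y_k)<0 .$$

Lower semicontinuity gives $\varphi(x_k)\to\varphi(\bar x)$. The strict inequality survives small changes of the triple $(x_k,\varphi(x_k),v_k)$. By the definition of $\partial\varphi(x_k)$, we may therefore replace this triple by one within distance $1/k$ for which $v_k\in\hat\partial\varphi(x_k)$. □

**Proof of Theorem 1.2.** Put $\bar x=\lambda(\bar X)$. If $f(\bar x)=F(\bar X)=+\infty$, neither function has a subgradient there and there is nothing to prove. Otherwise, by Lemma 3.1, it suffices to show that $f$ has a violating sequence at $\bar x$ if and only if $F$ has one at $\bar X$.

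*From vectors to matrices.* Let $(x_k,v_k,y_k)$ be violating for $f$ at $\bar x$, and write $\bar X=D_U\bar x$. By Lemma 2.2(a), $D_Uv_k\in\hat\partial F(D_Ux_k)$. Since $D_U$ is a linear isometry with $F\circ D_U=f$, the sequence $(D_Ux_k,D_Uv_k,D_Uy_k)$ is violating for $F$ at $\bar X$.

*From matrices to vectors.* Let $(X_k,V_k,Y_k)$ be violating for $F$ at $\bar X$, and put $x_k=\lambda(X_k)$. Then $x_k\to\bar x$ and $f(x_k)=F(X_k)\to f(\bar x)$. By Lemma 2.2(b),

$$X_k=D_{U_k}x_k,\qquad V_k=D_{U_k}v_k,\qquad v_k\in\hat\partial f(x_k),$$

for some $U_k\in\mathbf O^n$, and $\|v_k\|=\|V_k\|$ is bounded. Lemma 2.1 with $\rho=k$ provides vectors $y_k$ such that

$$\Delta_kf(x_k,v_k,y_k)\le\Delta_kF(X_k,V_k,Y_k)<0,\qquad\|y_k-x_k\|\le\|Y_k-X_k\|+\frac2k\|V_k\|\to0 .$$

Thus $y_k\to\bar x$, and $(x_k,v_k,y_k)$ is violating for $f$ at $\bar x$. □
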